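# Stability and Generalization of Zeroth-Order Decentralized SGD at Topology-Dependent Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order decentralized stochastic gradient descent (ZO-DSGD) trains a model in $\mathbb R^d$ on $m$ clients, each with $n$ samples and $K$ random search directions per step. For convex, $L$-Lipschitz and $\beta$-smooth losses and a small smoothing radius, Hu et al. (2025) bound its generalization error by $3L^2\Gamma\sum_t\eta_t/(mn)$, where $\Gamma^2=1+(d-1)/K$. They require $\eta_t\le 2/(\beta\Gamma^2)$, the learning rate of a client that never communicates. Under the same assumptions on the loss and the radius, we obtain this bound, up to a constant, under an explicit learning-rate condition that improves with mixing. The result covers every data-independent sequence of doubly stochastic matrices. For $K=1$ and enough clients, the admissible value of $\eta\beta$ rises from $d^{-1}$ to $d^{-2/3}$ on rings and to $d^{-1/2}$ on tori and one-peer hypercubes, up to logarithms. For constant learning rates, we also confine the dimension to a term that does not grow with the number of steps. Finally, on vertex-transitive topologies and for $\eta\le1/\beta$, we determine up to a universal constant the threshold beyond which uniform stability is no longer of order $T/n$.

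## Introduction

When gradients cannot be computed, they can be estimated from loss values along random directions. The variance of such an estimate is about $d/K$ times the squared norm of the gradient. This noise is multiplicative, so it can amplify the difference between two runs on almost identical data. Stability analyses in the style of Hardt, Recht, and Singer (2016) therefore use reduced learning rates (Nikolakakis et al. 2022; Liu et al. 2024).

Hu et al. (2025) carried this analysis over to ZO-DSGD with changing topology. Their convex theorem makes every local update non-expansive in mean square, which forces $\eta\beta\lesssim K/d$. Gossip enters only as an operation that does no harm. Neither their learning rate nor their bound for the consensus model depends on the network.

Gossip also averages the independent noise of different clients. In optimization, this is known to permit larger learning rates (Vogels, Hendrikx, and Jaggi 2022). Using it for generalization meets an obstacle. Variance reduction is visible in a Euclidean norm over clients, whereas the rate $1/(mn)$ comes from controlling the sum of the clients' errors. Passing from one to the other can cost a factor $\sqrt m$. This leads to our question: **How large can the learning rate of ZO-DSGD be on a given network, if the method is to remain stable and keep the rate $1/(mn)$?**

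Our contributions are the following. All upper bounds concern smooth losses and the smoothing radius of Hu et al. (2025).

- For convex Lipschitz losses, we prove uniform stability of order $T/n$ whenever $\eta\beta\le\min\{1,Km_{\rm eff}/(2(d-1))\}$, where $m_{\rm eff}\in[1,m]$ is an effective number of neighbors. The full rate $1/(mn)$ holds under a stronger condition, which costs a factor $O(\log m)$ on rings, tori and one-peer hypercubes. For long runs, the bound is smaller than the earlier one by a factor of order $\Gamma$ (Theorem 4).
- We prove a converse for every $K\ge1$. On vertex-transitive topologies, if $\eta\beta\le1$ exceeds a universal multiple of $Km_{\rm eff}/(d-1)$, uniform stability can be of order $T^{3/2}/n$ or worse (Theorem 5).
- We give corresponding upper bounds for regularized strongly convex losses, non-convex Lipschitz losses, and local models in the convex case (Theorems 6–8).

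**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\sigma^2=(d-1)/K$ and $\Gamma^2=1+\sigma^2$. For a random vector $y$, let $|y|=(\mathbb E\|y\|^2)^{1/2}$. A bar denotes the average over clients. We set $\Sigma_1=\sum_{t<T}\eta_t$ and $\Sigma_2=\sum_{t<T}\eta_t^2$. Logarithms are natural. Proofs are in the Appendix.

## Preliminaries

### Decentralized Learning with Zeroth-order Oracles

Client $i$ holds a set $S_i$ of $n$ samples from its own distribution $D_i$, and all samples are independent. Its population and empirical risks for the loss $f(x;z)$ are $F_i$ and $F_{S_i}$. Their averages over clients are $F$ and $F_S$.

All clients start at the same point. At step $t$, client $j$ draws $z_j^t$ uniformly from $S_j$ and draws $v_1,\dots,v_K$ uniformly from $\sqrt d\,\mathbb S^{d-1}$. All draws are independent, including across clients. The iteration is

$$
\widetilde\nabla f(x;z)=\frac1K\sum_{k=1}^K\frac{f(x+\epsilon v_k;z)-f(x;z)}{\epsilon}\,v_k,\qquad
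x_i^{t+1}=\sum_{j=1}^m W^t_{ij}\Big(x_j^t-\eta_t\widetilde\nabla f(x_j^t;z_j^t)\Big).
$$

The consensus model is $A(S)=\bar x^T$. The matrix $P=\frac1K\sum_kv_kv_k^\top$ satisfies

$$
\mathbb EP=I,\qquad \mathbb E\|(P-I)w\|^2=\sigma^2\|w\|^2,\qquad \|P\|\le d. \tag{1}
$$

### Assumptions and Definitions

**Assumption 1.** Each $f(\cdot;z)$ is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 2.** Each $\nabla f(\cdot;z)$ is $\beta$-Lipschitz on $\mathbb R^d$, and $0<\epsilon\le L\Gamma/(\beta mnd^{3/2})$.

**Assumption 3.** The matrices $W^t$, $t\ge0$, are deterministic and doubly stochastic.

**Remark 1.** We need neither symmetry nor connectivity. A random topology that is independent of the data and of the other draws is covered by conditioning on it. A finite schedule may be continued arbitrarily, for example by exact averaging.

**Definition 1 (Mixing Quantities).** Let $\Phi^{r,t}=W^{r-1}\cdots W^t$ and $\Phi^{t,t}=I$. For $a\in(0,1]$ and $\gamma=1-a$, with $0^0=1$, define

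$$
M^t=\sum_{s\ge1}\gamma^{s-1}(\Phi^{t+s,t})^\top\Phi^{t+s,t},\qquad g_-=\inf_{t,j}M^t_{jj},\qquad g_+=\sup_{t,j}M^t_{jj},
$$

$$
\rho_s=\sup_{t,k,j}\Phi^{t+s,t}_{kj},\qquad G=\sum_{s\ge1}\gamma^{s-1}\rho_s,\qquad m_{\rm eff}=\frac1{ag_+}.
$$

Each column of $\Phi^{t+s,t}$ is a probability vector, so its squared norm lies in $[1/m,\rho_s]$. Hence $1/(ma)\le g_-\le g_+\le G\le1/a$ and $1\le m_{\rm eff}\le m$.

We call the topology *vertex-transitive* if $W^t\equiv W$ is invariant under a transitive group of permutations of the clients. In that case $g_-=g_+$. If $W$ is also symmetric, $m_{\rm eff}$ is the effective number of neighbors of Vogels, Hendrikx, and Jaggi (2022) with decay $\gamma$.

**Definition 2 (Stability and Generalization Error).** With $S,S'$ ranging over datasets that differ in one sample, let

$$
\varepsilon_{\rm stab}=\sup_{S,S',z}\mathbb E_A\big|f(A(S);z)-f(A(S');z)\big|,\qquad
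\varepsilon_{\rm gen}=\big|\mathbb E[F(A(S))-F_S(A(S))]\big|.
$$

**Lemma 1 (Hardt, Recht, and Singer 2016, Theorem 2.2, applied to one client).** *Let $A$ be any randomized algorithm. Suppose that $\sup_z\mathbb E_A|f(A(S);z)-f(A(S');z)|\le\varepsilon$ whenever $S,S'$ differ in one sample of client $i$. Then $|\mathbb E[F_i(A(S))-F_{S_i}(A(S))]|\le\varepsilon$. In particular, $\varepsilon_{\rm gen}\le\varepsilon_{\rm stab}$.*

## Generalization Error for Consensus Model

### Stability Analysis

The difference between two coupled runs obeys a linear recursion with random coefficients. We first isolate its structure.

**Definition 3 (Perturbation Recursion).** Let $(\mathcal F_t)$ be a filtration with conditional expectations $\mathbb E_t$. An *$(a,\sigma)$-recursion* with square-integrable inputs $b_j^t$ is

$$
\delta^0=0,\qquad \delta_k^{t+1}=\sum_jW^t_{kj}\big((I-B_j^t+N_j^t)\delta_j^t+b_j^t\big), \tag{2}
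$$

where:

- $B_j^t$ is symmetric and $\mathcal F_t$-measurable, and $0\preceq B_j^t\preceq aI$;
- the pairs $(N_j^t,b_j^t)$ are $\mathcal F_{t+1}$-measurable, and independent across $j$ given $\mathcal F_t$;
- $\mathbb E_tN_j^t=0$, and $\mathbb E_t\|N_j^tw\|^2\le\sigma^2\|B_j^tw\|^2$ for all $w$.

**Lemma 2 (Growth of the Average).** *Let $a\le1$ and $2a^2\sigma^2g_+\le1$, and put $\nu=(m\,m_{\rm eff})^{-1/2}$. Every $(a,\sigma)$-recursion satisfies $|\bar\delta^T|\le\nu\sum_{t,j}|b_j^t|$. If $\mathbb E_tb_j^t=0$ for all $t,j$, then also $|\bar\delta^T|^2\le2\nu^2\sum_{t,j}|b_j^t|^2$.*

Lemma 2 gives the factor $1/m$ only when $m_{\rm eff}$ is of order $m$. The next lemma, our main tool, removes this restriction.

**Lemma 3 (Client-wise Growth).** *Let $a\le1$ and $56\,a^2\sigma^2(1+G)\log(m+1)\le1$. Every $(a,\sigma)$-recursion satisfies, for all $T$ and $k$,*

$$
|\delta_k^T|\le\sqrt2\sum_{t<T}\sum_{j}\Big(\Phi^{T,t}_{kj}+\frac1m\Big)|b_j^t|.
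$$

**Remark 2.** Individual updates may be expansive under this condition. Nevertheless, a perturbation stays within a constant multiple of its pure gossip profile, plus a uniform term, at all times. Where the profile is nearly flat, convexity absorbs the noise. Where it is steep, we charge the noise to the change in the logarithm of the profile. That change totals at most $\log(m+1)$ over the entire run.

### Generalization Error Bounds

**Theorem 4 (Convex Case).** *Let $f(\cdot;z)$ be convex and let Assumptions 1–3 hold. Let $0\le\eta_t\le\eta$ and $a=\eta\beta>0$. Then*

$$
\varepsilon_{\rm gen}\le\varepsilon_{\rm stab}\le3L^2\min\left\{\frac{\kappa\,\Gamma\,\Sigma_1}{n},\ \ \frac{\kappa\,\Sigma_1}{n}+\nu\,\Gamma\sqrt{\frac{2\Sigma_2}{n}}\right\} \tag{3}
$$

*in each of the following cases.*

| Case | Condition | $\kappa$ | $\nu$ |
|---|---|---|---|
| (I) | $a\Gamma^2\le2$ | $3/m$ | $m^{-1/2}$ |
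| (II) | $a\le1$ and $2a^2\sigma^2g_+\le1$ | $(m\,m_{\rm eff})^{-1/2}$ | $(m\,m_{\rm eff})^{-1/2}$ |
| (III) | $a\le1$ and $56a^2\sigma^2(1+G)\log(m+1)\le1$ | $3/m$ | $(m\,m_{\rm eff})^{-1/2}$ |

**Remark 3.** Theorem 3 of Hu et al. (2025) is the first entry of (3) in case (I), where that entry holds with $\kappa=1/m$. Case (III) gives the same bound, up to a factor 3, at learning rates that depend on the topology.

The second entry improves the bound itself. For $\eta_t\equiv\eta$ in case (III), the inequality $\sqrt{2xy}\le x+y/2$ gives

$$
\varepsilon_{\rm gen}\le\frac{12L^2\eta T}{mn}+\frac{3L^2\Gamma^2\eta}{2m_{\rm eff}}. \tag{4}
$$

The same holds in case (I) with $m_{\rm eff}$ replaced by 1. Once $T\ge\Gamma^2mn/m_{\rm eff}$, this is the dimension-free rate $O(L^2\eta T/(mn))$ of first-order DSGD.

Table 1 evaluates the conditions. For rings and square tori with uniform weights on closed neighborhoods, we use the standard random-walk estimates $\rho_s\asymp s^{-1/2}+1/m$ and $\rho_s\asymp s^{-1}+1/m$. On these graphs the columns of $W^s$ have squared norm $\rho_{2s}$. The *one-peer hypercube* has $m=2^q$ clients, and at step $t$ each client averages with its neighbor across coordinate $t\bmod q$. There $\rho_s=\max\{2^{-s},1/m\}$ and $g_\pm=G$.

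| Topology | Order of $g_\pm$ and $G$ | Order of the largest $\eta\beta$ in (II) |
|---|---|---|
| No communication | $1/a$ | $\sigma^{-2}$ |
| Ring | $a^{-1/2}+1/(ma)$ | $\min\{\sigma^{-4/3},\,m\sigma^{-2}\}$ |
| Square torus | $\log(2/a)+1/(ma)$ | $\min\{(\sigma^2\log\sigma)^{-1/2},\,m\sigma^{-2}\}$ |
| One-peer hypercube | $1+1/(ma)$ | $\min\{\sigma^{-1},\,m\sigma^{-2}\}$ |
| Complete graph | $1/(ma)$ | $\min\{1,\,m\sigma^{-2}\}$ |

*Table 1: Learning rates for $\sigma\ge2$. The earlier condition gives order $\sigma^{-2}$ in every row. In the three middle rows, (III) costs at most a further factor $O(\log m)$. In the last row, (II) already gives $\kappa=1/m$.*

**Remark 4.** The logarithm cannot be deleted from Lemma 3. On the one-peer hypercube, take $B=aI$, $N=-a(P-I)$ and a single input $b$. After $q$ gossip steps, each client has been reached along exactly one path, so $|\delta_k|^2=m^{-2}(\gamma^2+a^2\sigma^2)^{q-1}|b|^2$. For $a=1/m$ we have $G\le2$, and the conclusion of the lemma forces $a^2\sigma^2=O(1/\log m)$.

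We next show that a condition of the form (II) is necessary.

**Theorem 5 (Lower Bound).** *There is a universal constant $C_0$ with the following property. Fix $L,\beta,m,d,K$, matrices satisfying Assumption 3, and a constant learning rate $\eta$ with $a=\eta\beta\le1$ and*

$$a^2\sigma^2g_-\ge C_0 .$$

*Then there are a convex, $L$-Lipschitz, $\beta$-smooth loss and numbers $c,T_0>0$, all independent of $n$ and $T$, such that*

$$\varepsilon_{\rm stab}\ge c\,T^{3/2}/n$$

*whenever $T_0\le T\le n$ and $\epsilon$ is sufficiently small (depending on all the other parameters).*

**Remark 5.** Suppose that $g_-=g_+$, as in every row of Table 1, and that $\eta\beta\le1$. Let $T=n\to\infty$, with $\epsilon$ small enough for each $n$. If $\eta\beta\sigma^2\le m_{\rm eff}/2$, uniform stability stays bounded. If $\eta\beta\sigma^2\ge C_0m_{\rm eff}$, it can grow at least as fast as $\sqrt n$. Thus the topology does decide whether the consensus model is stable.

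A strongly convex function on $\mathbb R^d$ is not Lipschitz. We therefore treat regularized losses, with no projection step.

**Theorem 6 (Strongly Convex Case).** *Let $f(x;z)=f_0(x;z)+R(x)$ be $\mu$-strongly convex, with $f_0(\cdot;z)$ being $L$-Lipschitz, and let Assumptions 2 and 3 hold. Let $0\le\eta_t\le\eta$, and suppose that (III) holds for $a=\eta\beta$ with $2\sigma$ in place of $\sigma$. Then*

$$
\varepsilon_{\rm gen}\le\min\left\{\frac{18L^2\Gamma}{\mu mn},\ \ \frac{18L^2}{\mu mn}+6L^2\Gamma\sqrt{\frac{\eta}{\mu\,mn\,m_{\rm eff}}}\right\}.
$$

**Theorem 7 (Non-convex Case).** *Let Assumptions 1–3 hold and let $0\le\eta_t\le\eta$. Suppose that (III) holds for $a=3\eta\beta$. Then*

$$
\varepsilon_{\rm gen}\le\varepsilon_{\rm stab}\le\frac{9L^2\Gamma}{2\beta mn}\big(e^{2\beta\Sigma_1}-1\big).
$$

**Remark 6.** If in addition $\eta_t\le C/((t+1)\Gamma)$, the last bound is at most $9CL^2(eT)^{2\beta C/\Gamma}\log(eT)/(mn)$. For this schedule and bounded losses, Hu et al. (2025) obtain order $T^{\alpha}/(m^{1-\alpha}n)$ with $\alpha=\beta C/(\beta C+1)$, without needing (III).

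## Generalization Error for Local Models

Lemma 3 controls each client separately, so it also applies when no final average is formed.

**Theorem 8 (Convex Case).** *In case (III) of Theorem 4, every client $k$ satisfies*

$$
\big|\mathbb E[F_k(x_k^T)-F_{S_k}(x_k^T)]\big|\le\frac{6L^2\Gamma}{n}\sum_{t<T}\eta_t\Big(\Phi^{T,t}_{kk}+\frac1m\Big),
$$

$$
\big|\mathbb E[F(x_k^T)-F_S(x_k^T)]\big|\le\frac{12L^2\Gamma\,\Sigma_1}{mn}.
$$

**Remark 7.** Up to a factor 3, the first inequality extends Theorem 6 of Hu et al. (2025) to the new learning rates. The second is a zeroth-order counterpart of the bound of Le Bars et al. (2024) for individual models.

## Related Work

Table 2 collects the closest results for convex smooth losses.

| Algorithm | Reference | Learning rate | Order of the bound |
|---|---|---|---|
| DSGD | Richards and Rebeschini (2020) | $\eta\beta\le2$ | $\frac{\eta T}{mn}$ |
| ZO-SGD | Zeng and Lei (2026) | $\eta\lesssim T^{-1/2}$ | $\frac{\eta T}{n}+\Gamma\eta\sqrt{\frac Tn}$ |
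| ZO-DSGD | Hu et al. (2025) | $\eta\beta\le2/\Gamma^2$ | $\frac{\Gamma\eta T}{mn}$ |
| ZO-DSGD | Theorem 4 | (III) | $\min\Big\{\frac{\Gamma\eta T}{mn},\frac{\eta T}{mn}+\Gamma\eta\sqrt{\frac{T}{mn\,m_{\rm eff}}}\Big\}$ |

*Table 2: Stability bounds for constant learning rates. The second row follows the summary in Zeng, Lei, and Ying (2026).*

For one client, Zeng and Lei (2026) already separate a dimension-free drift from a dimension-dependent fluctuation, and they need no Lipschitz assumption. Propagating stability errors through products of mixing matrices goes back to Richards and Rebeschini (2020) and Le Bars et al. (2024). Later first-order work relaxes the assumptions on the loss (Zeng and Lei 2025) and gives high-probability bounds (Wang et al. 2026).

The idea that averaging permits larger learning rates, quantified by an effective number of neighbors, is due to Vogels, Hendrikx, and Jaggi (2022, 2023). They characterize mean-square convergence on isotropic random quadratics and prove optimization bounds for static topologies. Lemma 2 uses a time-varying version of their neighborhood-averaged Lyapunov function.

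The proof of Lemma 3 borrows two classical devices: the Doob transform, and the expression of second moments through collisions of two walks, familiar from directed polymers (Bolthausen 1989). To our knowledge, the resulting client-wise estimate, the generalization bounds at these learning rates, and the lower bound for Lipschitz losses are new.

## Conclusion and Limitations

Communication enlarges the range of learning rates at which ZO-DSGD is stable, by a factor of up to order $m$. For convex, Lipschitz and smooth losses on vertex-transitive networks, and $\eta\le1/\beta$, we located the threshold up to a universal constant. On the networks of Table 1, the rate $1/(mn)$ persists to within a logarithm of it.

Theorem 5 concerns uniform stability and does not give a lower bound on the expected generalization error. On irregular networks, $g_-$, $g_+$ and $G$ may differ substantially. The gain relies on independent directions at different clients. Our analysis does not cover projected updates, which Hu et al. (2025) use in the strongly convex case.

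## Appendix A. Proofs of the Growth Lemmas

Write $(y,y')=\mathbb E\langle y,y'\rangle$ for the inner product associated with $|\cdot|$. We use two facts.

*Superposition.* With the processes $B$ and $N$ held fixed, (2) is linear in its inputs. We may therefore split the inputs and add the resulting bounds on $|\cdot|$.

*One averaged step.* Let $a\le1$ and let $q$ be a probability vector. Suppose that $|u_j|^2\le a(u_j,y_j)$, and that the $\xi_j$ are orthogonal to each other and to all $y_l,u_l$. Then

$$
\Big|\sum_jq_j(y_j-u_j+\xi_j)\Big|^2\le\gamma\Big|\sum_jq_jy_j\Big|^2+\sum_jq_j\Big(a|y_j|^2-\frac{|u_j|^2}a\Big)+\sum_jq_j^2|\xi_j|^2. \tag{5}
$$

Orthogonality accounts for the last sum. For the rest, write

$$\sum_jq_j(y_j-u_j)=\gamma\sum_jq_jy_j+a\sum_jq_j(y_j-u_j/a),$$

and use the convexity of $|\cdot|^2$ together with $|y_j-u_j/a|^2\le|y_j|^2-|u_j|^2/a^2$.

By Definition 3, (5) applies when the $y_j$ are $\mathcal F_t$-measurable, $u_j=B_j^ty_j$, and $\xi_j$ is $N_j^ty_j$ plus a conditionally centered input.

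### Proof of Lemma 2

Let $V_t=\sum_{s\ge0}\gamma^s\sum_k|(\Phi^{t+s,t}\delta^t)_k|^2$. Gossip preserves the average, so $V_T\ge(m/a)|\bar\delta^T|^2$.

Suppose that the inputs at time $t$ are conditionally centered. Apply (5) with $y_j=\delta_j^t$, $\xi_j=N_j^t\delta_j^t+b_j^t$, and $q$ the $k$-th row of $\Phi^{t+s,t}$. Multiply by $\gamma^{s-1}$ and sum over $k$ and $s\ge1$. Since columns sum to one,

$$
V_{t+1}\le V_t-a^{-2}\sum_j|u_j|^2+\sum_jM^t_{jj}|\xi_j|^2\le V_t+2g_+\sum_j|b_j^t|^2 .
$$

The last step uses $|\xi_j|^2\le2\sigma^2|u_j|^2+2|b_j^t|^2$ and $2\sigma^2g_+\le a^{-2}$. As $ag_+/m=\nu^2$, the second claim follows.

If the only nonzero input is an arbitrary $b_j^t$, then $V_{t+1}=M^t_{jj}|b_j^t|^2$, and $V$ does not increase afterwards. Hence $|\bar\delta^T|\le\nu|b_j^t|$. Superposition gives the first claim. ∎

### Proof of Lemma 3

By superposition and scaling, it suffices to treat one input $b_i^{t_0}$ with $|b_i^{t_0}|=1$. For $t>t_0$, put $\pi_k^t=\Phi^{t,t_0}_{ki}+1/m$. Then $\pi^{t+1}=W^t\pi^t$ and $1/m\le\pi_k^t\le1+1/m$. Shift time so that $t_0+1$ becomes 0.

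**Step 1: normalization.** Define

$$
y_j^s=\frac{\delta_j^s}{\pi_j^s},\qquad Q^{r,s}_{lj}=\frac{\Phi^{r,s}_{lj}\,\pi_j^s}{\pi_l^r},\qquad e_j^s=|y_j^s|^2,\qquad U_j^s=|B_j^sy_j^s|^2\le a^2e_j^s .
$$

The matrices $Q^{r,s}$ are row-stochastic and satisfy $Q^{r,s}Q^{s,t}=Q^{r,t}$. Moreover, $e_j^0\le1$ and

$$y_l^{s+1}=\sum_jQ^{s+1,s}_{lj}(I-B_j^s+N_j^s)y_j^s .$$

Let $e^*=e_k^\tau$ be the largest of the finitely many $e_j^s$ up to the final time. We must show that $e^*\le2$, and we may assume $\tau\ge1$.

**Step 2: an energy inequality.** Fix $1\le r\le\tau$ and a client $l$. Applying (5) with $q=Q^{r,s}_{l\cdot}$ for $s=r-1,\dots,0$ gives

$$
e_l^r\le\gamma^r+\sum_{s<r}\gamma^{r-1-s}\sum_jQ^{r,s}_{lj}\Big(ae_j^s-\frac{U_j^s}{a}+\sigma^2Q^{r,s}_{lj}U_j^s\Big). \tag{6}
$$

Put $p_l^r=Q^{\tau,r}_{kl}$. Let $\omega_\tau=1$ and $\omega_r=a$ for $1\le r<\tau$. Then

$$
\sum_lp_l^rQ^{r,s}_{lj}=p_j^s,\qquad\sum_{r=s+1}^{\tau}\omega_r\gamma^{r-1-s}=1\quad(0\le s<\tau). \tag{7}
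$$

Multiply (6) by $\omega_rp_l^r$ and sum over $r$ and $l$. By (7), the terms $a\sum_jp_j^se_j^s$ with $1\le s<\tau$ appear on both sides and cancel. The terms $\gamma^r$ and $ae_j^0$ together contribute at most $\gamma+a=1$. With $D=\sum_{s<\tau}\sum_jp_j^sU_j^s$, we obtain

$$
e^*\le1-\frac Da+\sigma^2\sum_{r,l}\omega_rp_l^r\sum_{s<r}\sum_j\gamma^{r-1-s}(Q^{r,s}_{lj})^2U_j^s. \tag{8}
$$

Call a term of the last sum *flat* if $\pi_j^s\le4\pi_l^r$. For a flat term, $Q^{r,s}_{lj}\le4\rho_{r-s}$. The flat terms with $r<\tau$ therefore sum to at most $4aGD$. They are absorbed by $-D/a$, because $4a^2\sigma^2G\le1$. The flat terms with $r=\tau$ sum to at most $4Ga^2e^*$. Hence

$$
e^*\le1+a^2\sigma^2e^*\Big(4G+\sum_{r,l}\omega_rp_l^rJ_l^r\Big),\qquad
J_l^r=\sum_{s<r}\gamma^{r-1-s}\sum_{j:\,\pi_j^s>4\pi_l^r}(Q^{r,s}_{lj})^2. \tag{9}
$$

**Step 3: collisions.** Fix $(r,l)$. Let $X,X'$ be independent Markov chains that run backward in time from $X_r=X_r'=l$, with transition matrices $Q^{s+1,s}$. After each step, stop both chains together with probability $a$, independently of everything else. Stop them in any case at time 0. The stopping time $\zeta$ satisfies $\Pr(\zeta\le s)=\gamma^{r-1-s}$ for $0\le s<r$.

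Put $R_s=\pi^s_{X_s}/\pi_l^r$. Then $J_l^r$ is the expected number of times $s\in[\zeta,r)$ with $X_s=X_s'$ and $R_s>4$. Also, $1/R_s$ is a martingale as $s$ decreases, because

$$\sum_jQ^{s+1,s}_{j'j}\,\frac1{\pi_j^s}=\frac1{\pi_{j'}^{s+1}} .$$

For an integer $h\ge2$, say that a collision has *level $h$* if $2^h<R_s\le2^{h+1}$. Condition on the first collision of level $h$ occurring at $(s,j)$. The Markov property has two consequences.

- If $(s',j')$ has the same level and $s'<s$, then $Q^{s,s'}_{jj'}\le2\rho_{s-s'}$. The expected number of further collisions of level $h$ is thus at most $\sum_{s'<s}2\gamma^{s-s'}\rho_{s-s'}\le2G$.
- The conditional mean of $1/R_\zeta$ is less than $2^{-h}$. By Markov's inequality, $R_\zeta>2^{h-1}$ with conditional probability at least $1/2$.

A collision of level $h$ therefore occurs with probability at most $2\Pr(R_\zeta>2^{h-1})$, and

$$J_l^r\le2(1+2G)\sum_{h\ge1}\Pr(R_\zeta>2^h).$$

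The function $\varphi(R)=\log R+1/R-1$ is nonnegative, and it increases on $[1,\infty)$. Since $h\mapsto\varphi(2^h)$ is convex and vanishes at 0, we have $\varphi(2^h)\ge h\varphi(2)\ge2h/11$ for $h\ge1$. So the number of integers $h\ge1$ with $R>2^h$ is at most $\frac{11}2\varphi(R)$. As $\mathbb E[1/R_\zeta]=1$, this gives

$$J_l^r\le11(1+2G)\,\mathbb E\log R_\zeta. \tag{10}$$

**Step 4: telescoping.** Let $\lambda_s=\sum_jp_j^s\log\pi_j^s$. If $l$ is drawn from $p^r$, then the unstopped chain has law $p^s$ at time $s$. Writing $\log R_\zeta$ as a sum of increments yields

$$\sum_lp_l^r\,\mathbb E\log R_\zeta=\sum_{s<r}\gamma^{r-1-s}(\lambda_s-\lambda_{s+1}).$$

By (7), summing with weights $\omega_r$ gives $\lambda_0-\lambda_\tau\le\log(m+1)$. Insert this and (10) into (9), and use $4\le6\log(m+1)$:

$$
e^*\le1+28\,a^2\sigma^2(1+G)\log(m+1)\,e^*\le1+e^*/2 .
$$

Hence $e^*\le2$. ∎

## Appendix B. Proofs of the Upper Bounds

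### Proof of Theorem 4

Let $S,S'$ differ in one sample of client $i$. Run the algorithm on both with the same indices and directions, obtaining $x$ and $\tilde x$, and let $\delta=x-\tilde x$. Condition on all sample indices. Let $I_t$ indicate that client $i$ draws the differing sample at step $t$, and let $\mathcal F_t$ be generated by the directions used before step $t$.

**Linearization.** Fix a client and a step, and omit their indices. Let $z,\tilde z$ be the samples used in the two runs, and let $h=\nabla f(x;z)-\nabla f(\tilde x;z)$. Co-coercivity of the gradient of a convex $\beta$-smooth function gives $\|h\|^2\le\beta\langle h,\delta\rangle$. Thus $h=H\delta$ with $0\preceq H\preceq\beta I$, where $H=hh^\top/\langle h,\delta\rangle$, or $H=0$ if $h=0$.

By smoothness, $\widetilde\nabla f(x;z)=P\nabla f(x;z)+r$, where $r=\frac1K\sum_kc_kv_k$ and each scalar $c_k$ has absolute value at most $\epsilon\beta d/2$. Define $\tilde r$ in the same way for the second run. Then (2) holds with

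$$
B=\eta_tH,\qquad N=-\eta_t(P-I)H,\qquad b=-\eta_t\big[P(\nabla f(\tilde x;z)-\nabla f(\tilde x;\tilde z))+r-\tilde r\big].
$$

By (1), this is an $(a,\sigma)$-recursion.

Assumption 2 gives $\|r-\tilde r\|\le\epsilon\beta d^{3/2}\le L\Gamma/(mn)$. The component of $v_k$ along any unit vector has second moment 1, so $\|\mathbb E_t(r-\tilde r)\|\le\epsilon\beta d\le L/(mn)$, where we used $\Gamma\le\sqrt d$. Therefore

$$
|\mathbb E_tb_j^t|\le\ell_j^t,\qquad|b_j^t-\mathbb E_tb_j^t|\le|b_j^t|\le\Gamma\ell_j^t,\qquad
\ell_j^t=\eta_tL\Big(2I_t\mathbf 1_{\{j=i\}}+\frac1{mn}\Big). \tag{11}
$$

We claim that, in all three cases,

$$
|\bar\delta^T|\le\min\Big\{\kappa\Gamma\sum_{t,j}\ell_j^t,\ \ \kappa\sum_{t,j}\ell_j^t+\nu\Gamma\Big(2\sum_{t,j}(\ell_j^t)^2\Big)^{1/2}\Big\}. \tag{12}
$$

**Cases (II) and (III).** For arbitrary inputs, $|\bar\delta^T|\le\kappa\sum_{t,j}|b_j^t|$. In case (II) this is Lemma 2. In case (III) it follows by averaging Lemma 3 over $k$, since $2\sqrt2\le3$. This proves the first entry of (12).

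For the second entry, split $b=\mathbb E_tb+(b-\mathbb E_tb)$. Apply the preceding bound to the first part and the centered bound of Lemma 2 to the second. This is allowed because (III) implies (II).

**Case (I).** For $\mathcal F_t$-measurable $w$,

$$|(I-B+N)w|^2\le|w|^2-2(w,Bw)+\Gamma^2|Bw|^2\le|w|^2 .$$

Hence $\sum_k|\delta_k^T|\le\sum_{t,j}|b_j^t|$, which gives the first entry even with $\kappa=1/m$.

Next, $\|I-B\|\le1$ and $a\sigma\Gamma\le2$, so

$$\big((I-B+N)w,b\big)=\big((I-B)w,\mathbb E_tb\big)+(Nw,b)\le3\ell|w| .$$

A local update thus increases $|w|^2$ by at most $6\ell|w|+\Gamma^2\ell^2$. For $\theta>0$, it increases $\psi(w)=(|w|^2+\theta^2)^{1/2}$ by at most $3\ell+\Gamma^2\ell^2/(2\theta)$. Since $\psi$ is convex, gossip does not increase $\sum_j\psi(\delta_j)$. Consequently,

$$|\bar\delta^T|\le\theta+\frac3m\sum_{t,j}\ell_j^t+\frac{\Gamma^2}{2m\theta}\sum_{t,j}(\ell_j^t)^2 .$$

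Optimizing over $\theta$ proves (12).

**Averaging over the indices.** Since $\Pr(I_t=1)=1/n$,

$$\mathbb E\sum_j\ell_j^t=\frac{3\eta_tL}n,\qquad\mathbb E\sum_j(\ell_j^t)^2\le\eta_t^2L^2\,\mathbb E\Big(2I_t+\frac1n\Big)^2\le\frac{9\eta_t^2L^2}n .$$

Now (3) follows from (12), Jensen's inequality, Assumption 1 and Lemma 1. ∎

### Proofs of Theorems 6 and 7

In both settings $\|\nabla f(x;z)-\nabla f(x;\tilde z)\|\le2L$, so (11) remains valid. Apply the linearization to the convex function $f-\frac\mu2\|\cdot\|^2$ or $f+\frac\beta2\|\cdot\|^2$. This gives $h=H\delta$ with $\mu I\preceq H\preceq\beta I$ or $-\beta I\preceq H\preceq\beta I$, respectively.

Take $\lambda=-\mu/2$ in the first setting and $\lambda=2\beta$ in the second. With $\alpha_t=1+\lambda\eta_t$,

$$
I-\eta_tPH=\alpha_t(I-B+N),\qquad B=\frac{\eta_t(H+\lambda I)}{\alpha_t},\qquad N=-\frac{\eta_t(P-I)H}{\alpha_t}.
$$

- In the strongly convex setting, $0\preceq B\preceq\eta\beta I$ because $\eta\beta\le1$, and $\|Hw\|\le2\|(H+\lambda I)w\|$.
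- In the non-convex setting, $0\preceq B\preceq3\eta\beta I$ and $\|Hw\|\le\|(H+\lambda I)w\|$.

Thus $\delta^t/\prod_{s<t}\alpha_s$ is an $(\eta\beta,2\sigma)$-recursion or a $(3\eta\beta,\sigma)$-recursion, with inputs $b^t/\prod_{s\le t}\alpha_s$. The proof of case (III) then bounds $L\,\mathbb E\|\bar\delta^T\|$ by the right side of (3), with $\eta_t$ replaced by $\tilde\eta_t=\eta_t\prod_{t<s<T}\alpha_s$.

Telescoping gives $\sum_t\tilde\eta_t=(\prod_t\alpha_t-1)/\lambda$. In the first setting, $\sum_t\tilde\eta_t\le2/\mu$ and $\sum_t\tilde\eta_t^2\le2\eta/\mu$. The regularizer cancels in $F-F_S$, so Lemma 1 applied to $f_0$ proves Theorem 6. In the second setting, $\sum_t\tilde\eta_t\le(e^{2\beta\Sigma_1}-1)/(2\beta)$, which proves Theorem 7. ∎

### Proof of Theorem 8

If the differing sample belongs to client $i$, Lemma 3 and (11) give

$$
\mathbb E\|\delta_k^T\|\le\sqrt2\,L\Gamma\sum_t\eta_t\Big[\frac2n\Big(\Phi^{T,t}_{ki}+\frac1m\Big)+\frac2{mn}\Big]\le\frac{6L\Gamma}n\sum_t\eta_t\Big(\Phi^{T,t}_{ki}+\frac1m\Big).
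$$

Apply Lemma 1 to the output $x_k^T$. Taking $i=k$ gives the first claim, and averaging over $i$ gives the second. ∎

## Appendix C. Proof of the Lower Bound

We show that one visit to the differing sample keeps the gradients large for a positive fraction of the remaining steps. The resulting noise accumulates in directions where the training loss is flat. Growth of second moments would not suffice for this, so we work with logarithms.

**Step 1: the instance.** By translation and rescaling, assume that $x^0=0$ and $L=\beta=1$, so that $\eta=a$. Put $\Theta=a^2\sigma^2g_-$. Since $C_0\le\Theta\le d$, we may assume that $d\ge16$.

Split $\mathbb R^d$ orthogonally as $E_1\oplus E_2$, with $\dim E_1=\lceil d/2\rceil$ and projections $\Pi_1,\Pi_2$. Let $\mathsf h(x)=\|x\|^2/2$ for $\|x\|\le1$, and $\mathsf h(x)=\|x\|-1/2$ otherwise. Fix a unit vector $u_0\in E_1$ and set

$$f(x;0)=\mathsf h(\Pi_1x),\qquad f(x;1)=\langle u_0,x\rangle,\qquad f(x;2)=\mathsf h(\Pi_2x).$$

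These losses are convex, 1-Lipschitz and 1-smooth. Let all samples of $S$ equal 0, and let $S'$ replace one sample of client $i$ by 1. Sample 2 is the test point.

For fixed $T$, as $\epsilon\to0$ the iterates converge, uniformly over all draws, to those obtained with the estimator $P\nabla f$. Indeed, the two estimators differ by at most $\epsilon d^{3/2}/2$, and the limiting update is $(1+d)$-Lipschitz. It therefore suffices to treat the limiting algorithm and then halve $c$. Its run on $S$ stays at 0. Let $x^t$ denote its run on $S'$.

For $T\le n$, with probability at least $T/(2en)$ sample 1 is drawn exactly once, at some time $t_0<T/2$. Condition on any index sequence with this property. Since $f(x;2)\ge\max\{0,\|\Pi_2x\|-1/2\}$, it remains to prove that, for large $T$,

$$\mathbb E\|\Pi_2\bar x^T\|\ge c'\sqrt T, \tag{13}$$

where $c'>0$ does not depend on $n$, $T$ or $t_0$.

For $w=(w_j)_{j\le m}$, write $\|w\|^2=\sum_j\|w_j\|^2$ and $\|w\|_t^2=\sum_{j,l}M^t_{jl}\langle w_j,w_l\rangle$. Note that $\|w\|_t^2\le\|w\|^2/a$. Define

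$$w_j^t=\Pi_1x_j^t,\qquad u_j^t=\nabla\mathsf h(w_j^t),\qquad Z_t=\|w^t\|^2+\gamma\|w^t\|_t^2 .$$

Because $M^t=(W^t)^\top(I+\gamma M^{t+1})W^t$, for $t>t_0$ we have

$$Z_{t+1}=\big\|(w_j^t-a\Pi_1P_j^tu_j^t)_j\big\|_t^2 . \tag{14}$$

**Step 2: a spherical inequality.** Let $\theta$ be uniform on the unit sphere of a subspace of dimension $p\ge7$. For every vector $y$, every $\alpha\ge0$ and every real $r\ne0$,

$$\mathbb E\log(\alpha+\|y+r\theta\|^2)\ge\log(\alpha+\|y\|^2+r^2/2). \tag{15}$$

To see this, put $J=\alpha+\|y\|^2+r^2$. The argument on the left equals $J(1+b\theta_1)$, where $\theta_1$ is a coordinate of $\theta$ and $b^2\le\min\{1,4r^2/J\}$. By symmetry,

$$
\mathbb E\log(1+b\theta_1)=\tfrac12\mathbb E\log(1-b^2\theta_1^2)\ge-\frac{b^2}2\,\mathbb E\frac{\theta_1^2}{1-\theta_1^2}=-\frac{b^2}{2(p-3)}\ge-\frac{r^2}{2J}\ge\log\Big(1-\frac{r^2}{2J}\Big).
$$

**Step 3: logarithmic growth.** We claim that, if $C_0$ is large enough, then for $t>t_0$ and $u^t\ne0$,

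$$\mathbb E_t\log Z_{t+1}\ge\log\big((1-a/2)\|w^t\|_t^2+2\|u^t\|^2\big). \tag{16}$$

Omit the superscript $t$. For each client with $u_j\ne0$, decompose its $k$-th direction as

$$\Pi_1v_{jk}=s_{jk}\frac{u_j}{\|u_j\|}+r_{jk}\theta_{jk}.$$

Here $\theta_{jk}$ is uniform on the unit sphere of $E_1\cap u_j^\perp$ and independent of $(s_{jk},r_{jk})$. This subspace has dimension $p=\lceil d/2\rceil-1\ge\max\{7,d/3\}$. With $\chi_j=\frac1K\sum_ks_{jk}^2$,

$$\Pi_1P_ju_j=\chi_ju_j+\frac{\|u_j\|}K\sum_ks_{jk}r_{jk}\theta_{jk}.$$

Clients with $u_j=0$ contribute nothing, and we set $\chi_j=0$ for them.

As a function of its $j$-th block, $\|\cdot\|_t^2$ equals $M^t_{jj}$ times a squared distance, plus a nonnegative constant. We may therefore apply (15) to each $\theta_{jk}$ in turn. This gives

$$
\mathbb E_\theta\log Z_{t+1}\ge\log\Big(\big\|(w_j-a\chi_ju_j)_j\big\|_t^2+\Lambda\|u\|^2Y\Big),\qquad
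Y=\sum_{j,k}\frac{\|u_j\|^2}{K\|u\|^2}\,\frac{s_{jk}^2r_{jk}^2}{p},
$$

where $\Lambda=\Theta/6\le a^2g_-p/(2K)$. We may assume that $\Lambda\ge1$. By Young's inequality and $\|\cdot\|_t^2\le\|\cdot\|^2/a$,

$$\big\|(w_j-a\chi_ju_j)_j\big\|_t^2\ge(1-a/2)\|w\|_t^2-\|u\|^2X,\qquad X=2\sum_j\frac{\|u_j\|^2}{\|u\|^2}\chi_j^2 .$$

So (16) follows once we show that

$$\mathbb E\log\big((z-X)_++\Lambda Y\big)\ge\log(z+2)\qquad\text{for all }z\ge0. \tag{17}$$

Let $C$ denote universal constants. A coordinate $s$ of a uniform point on $\sqrt d\,\mathbb S^{d-1}$ has density at most 1, and its even moments are at most the Gaussian ones. Hence $\mathbb Es^{16}\le C$ and $\mathbb E(s^2)^{-1/4}\le C$. Since $r_{jk}^2/p$ is an average of squared coordinates, Jensen's inequality gives $\mathbb E(r_{jk}^2/p)^{-1/4}\le C$. Jensen's and the Cauchy–Schwarz inequalities now give

$$\mathbb EX^4\le C,\qquad\mathbb EY^{-1/8}\le C .$$

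In particular, $\mathbb E\log Y\ge-C$ and $\mathbb E\log^2(1+1/Y)\le C$.

For $z\le1$, the left side of (17) is at least $\log\Lambda-C$, which exceeds $\log3$ for large $\Lambda$. For $z>1$, considering the cases $X\le z/2$ and $X>z/2$ separately gives

$$\log\big((z-X)_++\Lambda Y\big)\ge\log(z+\Lambda Y)-\frac{2X}z-\mathbf 1_{\{X>z/2\}}\log\Big(1+\frac zY\Big).$$

By Cauchy–Schwarz, the last term has mean at most $Cz^{-2}(\log z+C)\le C/z$. Convexity of $y\mapsto\log(z+\Lambda e^y)$ gives $\mathbb E\log(z+\Lambda Y)\ge\log(z+\Lambda e^{-C})$. The left side of (17) is therefore at least $\log(z+\Lambda e^{-C})-C/z$.

The function $(z+2)e^{C/z}-z$ is bounded on $[1,\infty)$. Hence (17) holds once $\Lambda$ exceeds a universal constant. This fixes $C_0$.

**Step 4: persistence.** Put $\Delta=d\sqrt{m/a}$ and $\Psi_t=\log\min\{Z_t,4\Delta^2\}$. By (1), (14) and $\|u_j^t\|\le1$, the numbers $\sqrt{Z_{t+1}}$ and $\|w^t\|_t$ differ by at most $\Delta$. Call a step $t>t_0$ *saturated* if $\|w_j^t\|\ge1$ for some $j$. In that case $\|u^t\|\ge1$.

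- If $t$ is not saturated, then $u^t=w^t$ and $Z_{t+1}\le4\Delta^2$. By (16), $\mathbb E_t\Psi_{t+1}\ge\Psi_t+\log(1+a/2)$.
- If $t$ is saturated and $\|w^t\|_t\ge3\Delta$, then $\Psi_{t+1}=\log(4\Delta^2)\ge\Psi_t$.
- If $t$ is saturated and $\|w^t\|_t<3\Delta$, then $Z_{t+1}\le16\Delta^2$, so $\Psi_{t+1}\ge\log Z_{t+1}-\log4$. By (16), $\mathbb E_t\Psi_{t+1}\ge-\log2\ge\Psi_t-\log(8\Delta^2)$.

Initially, $Z_{t_0+1}\ge(a/m)\langle u_0,P_i^{t_0}u_0\rangle^2$. The inner product is an average of squared coordinates. The negative moment bound of Step 3 therefore bounds $\mathbb E\Psi_{t_0+1}$ from below, independently of $n$, $T$ and $t_0$. By induction each $\Psi_t$ is integrable. Thus $u^t\ne0$ almost surely, which justifies each use of (16).

Let $\mathcal S$ be the number of saturated steps $t$ with $t_0<t<T$. Summing the three estimates gives

$$
\log(4\Delta^2)-\mathbb E\Psi_{t_0+1}\ge(T-t_0-1)\log(1+a/2)-\log\big(8\Delta^2(1+a/2)\big)\,\mathbb E\mathcal S .
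$$

Since $t_0<T/2$, we conclude that $\mathbb E\mathcal S\ge c_1T$ for all large $T$. Here and below, $c_1,c_2,\dots$ are positive and independent of $n$, $T$ and $t_0$.

**Step 5: diffusion.** All training gradients lie in $E_1$, and gossip preserves the average. By (1), $\Pi_2\bar x^t$ is therefore a martingale with increments of norm at most $d$.

By rotation invariance, $\mathbb E\|\Pi_2Pu\|^2=c_2\|u\|^2$ for $u\in E_1$. The directions are independent across clients, so each saturated step contributes conditional variance at least $a^2c_2/m^2$. Hence $\mathbb E\|\Pi_2\bar x^T\|^2\ge c_3T$. Azuma's inequality, applied to each coordinate, gives $\mathbb E\|\Pi_2\bar x^T\|^4\le c_4T^2$. By Hölder's inequality,

$$
\mathbb E\|\Pi_2\bar x^T\|\ge\frac{(\mathbb E\|\Pi_2\bar x^T\|^2)^{3/2}}{(\mathbb E\|\Pi_2\bar x^T\|^4)^{1/2}}\ge c_3^{3/2}c_4^{-1/2}\sqrt T .
$$

This is (13), and Theorem 5 follows. ∎
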